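# The Computational Price of the Oracle Property with Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparse linear model whose unimportant covariates may be endogenous, penalized least squares is inconsistent, whereas the penalized GMM of Fan and Liao has a local minimizer with the oracle property. We determine how much of this advantage survives when running time is limited. Consider over-identified sub-Gaussian models with $p$ covariates, noise level at most $\sigma$, signal level at most $v$, and smallest design eigenvalue at least $\kappa$. In large samples a rescaled Lasso has error at most $b+o(1)$, where $b^2=\sigma^2v^2/\{\kappa(\sigma^2+v^2)\}$. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator can guarantee any smaller constant. This holds with Gaussian noise and a bounded condition number, when the minimal signal and the strength of identification decay polynomially in $p$. If the exponent of $k$-clique detection is unbounded in $k$, the same constant is optimal when these two quantities decay arbitrarily slowly and the condition number is unrestricted, which covers ultra high dimensions. Finally, we prove an unconditional result. For minimal signal $d$, allow running times that are polynomial in the inverse strength of identification. The best exponent of $p$ is then $(\gamma+o(1))b^2/d^2$ as $d\to0$, where $\gamma$ is the limiting exponent of $k$-clique detection divided by $k$. This holds both for exact selection and for any fixed error below $b$.

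**Keywords:** Endogenous variable, Oracle property, Penalized GMM, Lasso, Computational lower bound, Clique detection

**JEL Classification Numbers:** C52, C55, C63

## 1 Introduction

Most theory for sparse regression requires every regressor to be uncorrelated with the error. Fan and Liao (2011, 2014) argued that this is hard to defend when the number of regressors is as large as $p=\exp(n^\nu)$, $0<\nu<1$. For the linear model they retained only

$$y=\mathbf x^T\beta_0+\epsilon,\qquad E(\epsilon\mid\mathbf x_S)=0,\qquad S=\{j:\beta_{0j}\ne0\}.\tag{1.1}$$

They showed that one endogenous covariate outside $S$ makes penalized OLS inconsistent. They then introduced a penalized GMM (PGMM) criterion in which each candidate model supplies its own instruments, and proved that it has a local minimizer with the oracle property (Theorems 3.3 and 3.1 of their 2011 paper).

The existence of this local minimizer does not tell us how to find it. The following example shows the difficulty.

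**Example 1.1** (Proxies of the response). Let $x_j=\alpha y+\xi_j$, where $y,\xi_1,\dots,\xi_p$ are independent centered Gaussians. The residual from regressing $y$ on any set of covariates is independent of those covariates. Hence every set satisfies (1.1).

Fan and Liao exclude such cases by over-identification: the residual must also be orthogonal to the squares of the selected covariates, and only the true coefficient passes this test. Exhaustive search then recovers $S$. They remark that exact minimization of their criterion is NP-hard in general, and they use smoothing and coordinate descent in practice. Hardness of one criterion, however, says nothing about other estimators. Can a fast estimator have the oracle property under (1.1)? If not, can it at least remove part of the least squares bias?

In the worst case, and under standard complexity assumptions, both answers are negative. Suppose that $E\epsilon^2\le\sigma^2$, $E(\mathbf x^T\beta_0)^2\le v^2$ and $\lambda_{\min}(E\mathbf x\mathbf x^T)\ge\kappa$, and that the variables are sub-Gaussian. Define

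$$b=\frac{\sigma v}{\sqrt{\kappa(\sigma^2+v^2)}}.\tag{1.2}$$

Write $d$ for the minimal signal and $\delta$ for the strength of over-identification. We prove the following.

1. A rescaled Lasso has error at most $b+o(1)$ when $\log(np)=o(nd^4)$ (Theorem 3.1).
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator guarantees an error $b'<b$ when $d$ and $\delta$ are polynomially small in $p$. This holds even for well-conditioned designs and for sample sizes that are arbitrarily large powers of $p$ (Theorem 5.1).
3. If the exponent of $k$-clique detection is unbounded in $k$, the same conclusion holds whenever $d,\delta\to0$, however slowly, with no bound on the condition number (Theorem 5.2).
4. Unconditionally, among running times of the form $\delta^{-O(1)}p^a$, the least $a$ that permits exact selection is $(\gamma+o(1))b^2/d^2$ as $d\to0$. Here $\gamma$ is the clique constant of Section 2.2. The same formula holds for any fixed error $b'\in(0,b)$ (Theorem 6.2).

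Thus, in the settings of items 2 and 3, the inconsistency of penalized OLS is shared by all polynomial-time estimators. Among these estimators the rescaled Lasso is asymptotically minimax, including the constant.

The closest earlier work is Gu, Fang, Xu, Guo and Fan (2025). They study the multi-environment analogue of (1.1), which was analyzed by Fan, Fang, Gu and Zhang (2024). They prove that finding an invariant set of covariates is NP-hard even under identification, and deduce that efficient estimators can converge arbitrarily slowly. Zhou et al. (2026) obtain a related barrier from an assumed average-case primitive. We share with Gu et al. the idea of encoding a problem with a unique solution in population moments. Our model has a single population and needs a different construction. In addition, we identify the exact error at which computation becomes hard and the exponent of the running time beyond that point. To our knowledge neither was known in either model.

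For exogenous regression, Zhang, Wainwright and Jordan (2014) and Gao and Aragam (2025) prove computational gaps governed by a restricted eigenvalue. Those gaps disappear for well-conditioned designs, and ours does not. Identification through non-Gaussianity goes back at least to Shimizu et al. (2006) in causal discovery. The tools that we borrow from complexity theory are credited where they are used.

Section 2 defines the model and the notion of running time. Section 3 treats penalized OLS, and Section 4 constructs the least favorable distributions. Section 5 gives the lower bounds for polynomial time, Section 6 determines the exponent, and Section 7 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $l_1$ norms, $1_T$ for the indicator vector of $T$, and $\Sigma=E\mathbf x\mathbf x^T$. The notation $\tilde O$ hides powers of logarithms.

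## 2 The Model

### 2.1 Assumptions

Fix positive rational constants $\sigma,v,\kappa$, and a constant $K$ that is sufficiently large in terms of them. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these four. Let $0<d\le v/\sqrt\kappa$ and $0<\delta\le1$. The data are i.i.d. copies of $(y,\mathbf x)$.

**Assumption 2.1.** *Model (1.1) holds with $S\neq\emptyset$, $E\epsilon^2\le\sigma^2$, $E(\mathbf x^T\beta_0)^2\le v^2$ and $\min_{j\in S}|\beta_{0j}|\ge d$.*

**Assumption 2.2.** *$\lambda_{\min}(\Sigma)\ge\kappa$, and $E\exp(z^2/K^2)\le2$ for each $z\in\{y,x_1,\dots,x_p\}$.*

These assumptions imply $\|\beta_0\|^2\le v^2/\kappa$, and hence

$$|S|\le\bar s:=\lfloor v^2/(\kappa d^2)\rfloor,\qquad\|\beta_0\|_1\le R:=v^2/(\kappa d).$$

For $\beta$ supported in a set $T$, define

$$G_T(\beta)=\sum_{j\in T}\Big\{[E(y-\mathbf x^T\beta)x_j]^2+[E(y-\mathbf x^T\beta)x_j^2]^2\Big\}.$$

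This is the population GMM criterion with the instruments suggested in Remark 3.1 of Fan and Liao (2011).

**Assumption 2.3.** *$G_T(\beta)\ge\delta^2\|\beta-\beta_0\|^2$ for every nonempty $T$ and every $\beta$ supported in $T$.*

This is a quantitative form of condition (3.8) in Fan and Liao (2014). It makes $\beta_0$ the only nonzero vector that satisfies (1.1).

Let $\mathcal P(p,d,\delta)$ be the class of laws satisfying Assumptions 2.1–2.3. Without a limit on computation, selection over this class is easy.

**Theorem 2.1.** *If $n\ge C\log(np)/(\delta^2d^6)$, an exhaustive search over sets of size at most $\bar s$ recovers $S$ with probability at least $1-1/n$, for every law in $\mathcal P(p,d,\delta)$.*

OLS on the selected set then coincides with the oracle estimator. We have not optimized the power of $d$.

### 2.2 Running time

An *estimator* is a randomized algorithm that knows the parameters of the class, requests a number $n$ of observations, and returns $\hat\beta$. Observations are rounded to $\lceil\log^2(np)\rceil$ binary places; any higher fixed power of the logarithm would also do. Running time is measured in the worst case and includes reading the data. The lower bounds place no other limit on $n$.

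An estimator is *$b'$-accurate* on a sequence of classes indexed by $p$ if $P(\|\hat\beta-\beta_0\|\le b')\ge2/3$ for all large $p$ and all laws in the class.

For $k\ge2$, let $\omega_k$ be the infimum of the $a\ge2$ for which a bounded-error randomized algorithm decides, in time $O(N^a)$, whether an $N$-vertex graph contains a $k$-clique. Set $\omega_0=\omega_1=1$. As recalled in Appendix A,

$$\gamma:=\inf_{k\ge2}\omega_k/k=\lim_{k\to\infty}\omega_k/k.\tag{2.1}$$

Nešetřil and Poljak (1985) showed that $\gamma$ is at most one third of the matrix multiplication exponent. No algorithm with time $N^{o(k)}$ is known. The statement $\sup_k\omega_k=\infty$, which is weaker than $\gamma>0$, is a randomized and nonuniform version of the conjecture $\mathrm{FPT}\ne\mathrm W[1]$ (Downey and Fellows (1995)). We do not use the Exponential Time Hypothesis, whose refutation has been announced (see the discussion in Alman et al. (2026)).

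## 3 Penalized OLS

Let $w=v^2/(\sigma^2+v^2)$. Let $\hat\beta^L$ minimize

$$L_n(\beta)=\frac1n\sum_{i=1}^n(wy_i-\mathbf X_i^T\beta)^2\quad\text{subject to }\|\beta\|_1\le R,$$

up to an additive error $1/n$. This is the Lasso of Tibshirani (1996) with a rescaled response.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if $n\ge C\log(np)$, then with probability at least $1-1/n$ the estimator $\hat\beta^L$ is found in time $\tilde O(n^2p/d^2)$ and satisfies*

$$\|\hat\beta^L-\beta_0\|\le b+\frac Cd\Big(\frac{\log(np)}n\Big)^{1/4}.$$

The proof is elementary, in the spirit of Greenshtein and Ritov (2004) and Candès, Romberg and Tao (2006). With $w=1$ it gives $\sigma/\sqrt\kappa$ in place of $b$. The estimator makes no use of over-identification, so one might expect to improve on it easily. The next two sections show otherwise.

## 4 Least Favorable Distributions

### 4.1 Construction

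Let $H$ be a $k$-partite graph, $k\ge2$, with parts $V_1,\dots,V_k$ of size $q$. Its $p=kq$ vertices index the covariates. A *transversal* is a set with exactly one vertex in each part.

A *$\rho$-cover* of $H$ assigns to each $i<i'$ a random pair of sets $A\subseteq V_i$, $B\subseteq V_{i'}$ such that:

(i) no edge joins $A$ to $B$;

(ii) each nonadjacent pair in $V_i\times V_{i'}$ lies in $A\times B$ with probability at least $\rho\in(0,1]$.

This is the fractional rectangle cover familiar from communication complexity.

Put $\tau=v^2/\sigma^2$ and $\alpha=\sqrt{\tau/\{k(1+\tau)\}}$. We define three laws of $(y,\mathbf x)$. All primitive random variables below are independent.

- **$P_0$.** Let $y\sim N(0,1+\tau)$ and $x_j=\alpha y+\xi_j$, with $\xi_j\sim N(0,1)$.
- **$P_1$.** Let $F\sim N(0,\tau/k)$ and $\epsilon_1\sim N(0,1)$. Let $U_1,\dots,U_k$ equal $2$ with probability $1/5$ and $-1/2$ otherwise, so that their first three moments are $0$, $1$ and $3/2$. Set $Z_i=F+U_i$, $x_j=Z_i$ for all $j\in V_i$, and $y=\alpha\sum_iZ_i+\epsilon_1$.
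- **$P_2$.** Choose $i<i'$ uniformly and draw $(A,B)$ from the cover. Take standard normal $W_1,W',W''$ and put $W_2=\operatorname{sgn}(|W_1|-|W'|)\,|W''|$. Proceed as in $P_0$, except that $\xi_j=W_1$ for all $j\in A$ and $\xi_j=W_2$ for all $j\in B$.

For $0<\eta\le\theta\le1/4$, let

$$P^*=(1-\eta)\{(1-\theta)P_0+\theta P_1\}+\eta P_2.\tag{4.1}$$

Finally, let $P_H$ be the law of $\big(\sigma y,\sqrt{\kappa/(1-2\theta)}\,\mathbf x\big)$ under $P^*$.

Each component has one role. The law $P_0$ is Example 1.1; it keeps the design nonsingular and reveals nothing about $S$. Adding $P_1$ makes the moment conditions fail on every set that is not a transversal. Adding $P_2$ makes them fail on every transversal that is not a clique. Sampling from $P_H$ requires only the cover, and no knowledge of a clique.

### 4.2 Identification

Write $b_\theta=b\sqrt{1-2\theta}$.

**Theorem 4.1.** *Fix $\theta\in(0,1/4]$. There are $c_1,c_2>0$, depending only on $\theta,\sigma,v,\kappa$, such that the following holds with $\eta=c_1k^{-4}$. If $H$ has a $\rho$-cover and exactly one $k$-clique $S$, then:*

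*(i) $P_H\in\mathcal P(p,\ b_\theta/\sqrt k,\ c_2\rho k^{-7})$, with $\beta_0=b_\theta k^{-1/2}1_S$;*

*(ii) $\epsilon\sim N(0,\sigma^2)$ is independent of $\mathbf x_S$;*

*(iii) $\lambda_{\max}(E\mathbf x_S\mathbf x_S^T)\le2\kappa(1+\tau)$ and $\lambda_{\max}(\Sigma)\le2\kappa(1+\tau)q$.*

The bound in (i) covers all $2^p-1$ supports, and it does not involve $q$. Note also that $\|\beta_0\|=b_\theta$ can be made arbitrarily close to $b$. An estimator with error below $b$ must therefore reveal something about the clique.

## 5 Lower Bounds for Polynomial Time

### 5.1 Well-conditioned designs

**Theorem 5.1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $b'<b$ there is a constant $\Lambda$ such that no estimator with running time polynomial in $p$ is $b'$-accurate on*

$$\big\{P\in\mathcal P(p,\ b/\sqrt{2p},\ p^{-8}):\ \lambda_{\max}(\Sigma)\le\Lambda\big\}.$$

*This remains true if $\epsilon$ is required to be $N(0,\sigma^2)$ and independent of $\mathbf x_S$.*

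Take, for instance, $n=p^{20}$. On this class exhaustive search has the oracle property by Theorem 2.1, and the Lasso has error at most $b+o(1)$ by Theorem 3.1. The growth conditions of Fan and Liao (2011), namely $s^3\log s=o(n)$ and $s/\sqrt n=o(d)$ with $s=|S|$, also hold. Yet no polynomial-time estimator is uniformly consistent.

### 5.2 Ultra high dimensions

When $p=\exp(n^\nu)$, signals that are polynomially small in $p$ cannot be detected. We therefore need hard distributions whose $d$ and $\delta$ do not depend on $p$.

**Theorem 5.2.** *Let $b'<b$.*

*(i) For every $m\ge3$ and $d<b/\sqrt{m(m-1)/2}$, there is a constant $\delta>0$ such that any estimator that is $b'$-accurate on $\mathcal P(p,d,\delta)$ in time $O(p^a)$ has $a\ge\omega_m/2$.*

*(ii) Suppose $\sup_k\omega_k=\infty$. If $d_p\to0$ and $\delta_p\to0$, however slowly, then no estimator with running time polynomial in $p$ is $b'$-accurate on $\mathcal P(p,d_p,\delta_p)$.*

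If $n=\lceil(\log p)^{1/\nu}\rceil$ and the two sequences decay slowly enough, Theorems 2.1 and 3.1 apply again. The minimax error then tends to zero, while its polynomial-time counterpart is exactly $b$.

**Remark 5.1.** A footnote in Section 7.1 of Fan and Liao (2011) states that their problem can be solved in polynomial time when the important and unimportant covariates are independent. Small pairwise correlations cannot replace independence. Under $P_H$ all correlations between distinct covariates are at most $2\theta+\tau/k$, which can be made arbitrarily small in Theorems 5.1 and 5.2(ii).

## 6 The Exponent of the Oracle Property

### 6.1 An algorithm

Fix $d$. By Theorem 3.1, the Lasso can miss at most about $b^2/d^2$ important covariates. We recover these by rounding the estimated moments. Once we guess the rounded moments of the true model, finding covariates with those moments is a problem with pairwise constraints, that is, a clique problem.

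**Theorem 6.1.** *Fix $d$, $\zeta>0$, and an integer $k\geq0$ with $b^2/d^2<k+1$. There are a constant $C_d$ and an estimator with the following property. If $n\ge C_d\delta^{-2}\log(np)$, then for every law in $\mathcal P(p,d,\delta)$ it equals the OLS estimator on $S$ with probability at least $1-2/n$. Its running time is $n^{O(1)}p^{\omega_k+\zeta}$, where the power of $n$ depends on $d$.*

### 6.2 A matching lower bound

For fixed $d$, say that an estimator has *exponent $a$* if, given $(p,\delta)$, it runs in time $O(\delta^{-M}p^a)$ for some constant $M$. This allows any polynomial in the sample size required by Theorem 6.1.

Let $a_{\rm sel}(d)$ be the infimum of the exponents of estimators whose support equals $S$ with probability at least $2/3$, for all $p$, all $\delta$ and all laws in $\mathcal P(p,d,\delta)$. Define $a_{b'}(d)$ in the same way for the event $\|\hat\beta-\beta_0\|\le b'$.

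**Theorem 6.2.** *Let $0<b'<b$. If $k<b^2/d^2<k+1$ for an integer $k\ge2$, then*

$$\gamma k\le a_{b'}(d)\le a_{\rm sel}(d)\le\omega_k.$$

*Consequently,*

$$\lim_{d\to0}\frac{d^2}{b^2}\,a_{b'}(d)=\lim_{d\to0}\frac{d^2}{b^2}\,a_{\rm sel}(d)=\gamma.$$

No complexity assumption is used. To first order in the exponent, reducing the error from $b$ to $0.99b$ costs as much as attaining the oracle property. A better leading constant for either task would give a better one for clique detection, and conversely.

**Remark 6.1.** The lower bound $\gamma k$ uses laws whose $\delta$ decays like an arbitrarily small power of $p$. For constant $\delta$ we prove only Theorem 5.2(i), which gives an exponent at least of order $\gamma\sqrt k$.

## 7 Conclusion

Over-identification makes the oracle property statistically attainable when the unimportant covariates are endogenous. Under the complexity assumptions of Section 5, it does not improve the worst-case error of polynomial-time estimators, which remains the constant $b$ attained by the rescaled Lasso. The exponent of the time needed to do better is, to first order, that of detecting a clique of size $b^2/d^2$.

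These are worst-case results for the linear model, and they do not conflict with good performance of PGMM on particular designs. They show that a general guarantee for a fast implementation needs assumptions beyond exogeneity of the important covariates, over-identification, light tails and a well-conditioned design.

## A Proofs for Section 2

Put $x_0=y$, and for $0\le j,l\le p$ write $\Sigma_{jl}=Ex_jx_l$ and $M_{jl}=Ex_j^2x_l$. Estimate $\Sigma_{jl}$ by the sample mean. Estimate $M_{jl}$ by the median of $\lceil C\log(np)\rceil$ block means.

**Lemma A.1.** *Under Assumption 2.2, if $n\ge C\log(np)$, then with probability at least $1-1/n$ all these estimates have error at most $e_n=C\sqrt{\log(np)/n}$.*

*Proof.* The products $x_jx_l$ are uniformly sub-exponential, so Bernstein's inequality applies. The products $x_j^2x_l$ have bounded variance, so a median of $J$ block means errs by more than $C\sqrt{J/n}$ with probability at most $e^{-J/8}$ (Lugosi and Mendelson (2019), Theorem 2). Take a union bound. The effect of rounding the data is absorbed in $e_n$. Q.E.D.

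Given approximations $\bar\Sigma,\bar M$, define for $\beta$ supported in $T$

$$\bar G_T(\beta)=\sum_{j\in T}\Big\{\Big(\bar\Sigma_{j0}-\sum_{l\in T}\bar\Sigma_{jl}\beta_l\Big)^2+\Big(\bar M_{j0}-\sum_{l\in T}\bar M_{jl}\beta_l\Big)^2\Big\}.$$

Call $T$ *acceptable* if $1\le|T|\le\bar s$ and $\min_\beta\bar G_T(\beta)\le(\delta d/10)^2$.

**Lemma A.2.** *There is $c_0>0$ such that the following holds on $\mathcal P(p,d,\delta)$ whenever all entries of $\bar\Sigma,\bar M$ have error at most $e=c_0\delta d^3$. The set $S$ is acceptable. For every acceptable $T$, every minimizer $\beta$ of $\bar G_T$ satisfies $\{j:|\beta_j|>d/2\}=S$.*

*Proof.* For $|T|\le\bar s$ we have $\|\beta\|_1\le R+\sqrt{2\bar s}\,\|\beta-\beta_0\|$. Also $\sqrt{\bar s}\le C/d$ and $1+R\le C/d$. Hence, for small $c_0$,

$$|\bar G_T(\beta)^{1/2}-G_T(\beta)^{1/2}|\le\sqrt{2\bar s}\,e\,(1+\|\beta\|_1)\le\frac{\delta d}{10}+\frac\delta2\|\beta-\beta_0\|.$$

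Since $G_S(\beta_0)=0$, the set $S$ is acceptable. For an acceptable $T$ and a minimizer $\beta$, Assumption 2.3 gives $\delta\|\beta-\beta_0\|\le\delta d/5+\delta\|\beta-\beta_0\|/2$. Thus $\|\beta-\beta_0\|\le2d/5<d/2$. Q.E.D.

**Proof of Theorem 2.1.** The sample size ensures $e_n\le c_0\delta d^3$. Search for an acceptable set and apply Lemma A.2. Q.E.D.

**Proof of (2.1).** Adding a universal vertex shows $\omega_k\le\omega_{k+1}$. Passing to the graph whose vertices are the $m$-cliques shows $\omega_{km}\le m\omega_k$, as in Nešetřil and Poljak (1985). Therefore $\omega_l\le\lceil l/k\rceil\omega_k$, and $\limsup_l\omega_l/l\le\omega_k/k$ for each $k\ge2$. Q.E.D.

## B Proofs for Section 3

**Proof of Theorem 3.1.** Let $L(\beta)=E(wy-\mathbf x^T\beta)^2$, and let $\beta^*$ minimize $L$ on the ball $\|\beta\|_1\le R$. By the first order condition, every $\beta$ in the ball satisfies

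$$L(\beta)\ge L(\beta^*)+\kappa\|\beta-\beta^*\|^2.\tag{B.1}$$

The vector $\beta_0$ lies in the ball, and $E(\epsilon\,\mathbf x^T\beta_0)=0$. Hence

$$L(\beta_0)\le(1-w)^2v^2+w^2\sigma^2=\kappa b^2,$$

and (B.1) gives $\|\beta_0-\beta^*\|\le b$.

On the event of Lemma A.1, $|L_n-L|\le e_n(1+R)^2$ on the ball. By (B.1) again,

$$\kappa\|\hat\beta^L-\beta^*\|^2\le2e_n(1+R)^2+1/n.$$

The triangle inequality gives the error bound.

After $t$ steps, the Frank–Wolfe algorithm has optimization error at most $2C_f/(t+2)$, where $C_f$ is the curvature constant (Jaggi (2013), Theorem 1). Here $C_f\le8R^2\max_j n^{-1}\sum_iX_{ij}^2\le CR^2$ on the same event. Thus $O(nR^2)$ steps suffice, each of cost $\tilde O(np)$. Q.E.D.

## C Proofs for Section 4

In this section constants may depend on $\theta$, but not on $k,q,\rho$ or $H$. Until the final rescaling, $E$ denotes expectation under $P^*$ and $E_a$ denotes expectation under $P_a$.

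### C.1 Preliminary results

The variable $W_2$ is standard normal. Symmetry under $W_1\mapsto-W_1$ gives $EW_1W_2=EW_1W_2^2=0$. Since $W_1-W'$ and $W_1+W'$ are independent $N(0,2)$ variables,

$$\mu:=EW_1^2W_2=\sqrt{2/\pi}\cdot\tfrac12E|W_1^2-W'^2|=(2/\pi)^{3/2}>\tfrac12.$$

Define $\xi_j=x_j-\alpha y$ under all three laws. Under $P_1$, direct calculation gives

$$E_1y^2=1+\tau,\qquad E_1yZ_i=\alpha(1+\tau),\qquad E_1Z_iZ_{i'}=\tau/k+I(i=i').$$

As $\alpha^2(1+\tau)=\tau/k$, it follows that under each $P_a$,

$$E_ay^2=1+\tau,\quad E_ay\xi_j=0,\quad E_a\xi_j^2=1,\quad E_a\xi_j\xi_l=0\ \text{ for }j,l\text{ in different parts}.\tag{C.1}$$

For distinct $j,l$ in the same part, $E_0\xi_j\xi_l=0$ and $E_1\xi_j\xi_l=1$. The component $P_0$ alone gives

$$\lambda_{\min}(\Sigma)\ge(1-\eta)(1-\theta)\ge1-2\theta\ge\tfrac12.\tag{C.2}$$

All coordinates are sub-Gaussian under each $P_a$, with a constant that depends only on $\tau$. For $y$ under $P_1$, this follows from Hoeffding's lemma and $k\alpha^2\le1$. In particular, fourth moments are bounded.

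**Lemma C.1.** *Under $P^*$, the variable $\epsilon=y-\alpha\sum_{j\in S}x_j$ is $N(0,1)$ and independent of $\mathbf x_S$.*

*Proof.* For any transversal $T$,

$$y-\alpha\sum_{j\in T}x_j=\frac y{1+\tau}-\alpha\sum_{j\in T}\xi_j.\tag{C.3}$$

By (C.1), under each $P_a$ this variable has variance one and is orthogonal to $\mathbf x_T$. This proves the claim under the Gaussian law $P_0$. Under $P_1$ we have $\epsilon=\epsilon_1$. Under $P_2$, the clique $S$ contains at most one vertex of $A\cup B$, so $(y,\mathbf x_S)$ has the same law as under $P_0$.

Thus the conditional law of $\epsilon$ given $\mathbf x_S$ is $N(0,1)$ in each component, and hence in the mixture. Q.E.D.

For nonempty $T$, let $\beta^T$ be the population least squares coefficient of $y$ on $\mathbf x_T$ under $P^*$, and let $\epsilon_T$ be the residual.

**Lemma C.2.** *If $T$ is a transversal but not a clique, then $\max_{j\in T}|E\epsilon_Tx_j^2|\ge\eta\alpha\rho/k^2$.*

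*Proof.* By the orthogonality just noted, $\epsilon_T$ is given by (C.3). We have $E_0\epsilon_Tx_j^2=0$ because $P_0$ is a centered Gaussian law. We have $E_1\epsilon_Tx_j^2=0$ because $\epsilon_T=\epsilon_1$ under $P_1$.

Under $P_2$, condition on $(A,B)$. If $T$ misses $A$ or $B$, then $(y,\xi_T)$ is centered Gaussian. Otherwise its only nonzero third moment is $E\xi_j^2\xi_l=\mu$, where $j\in T\cap A$ and $l\in T\cap B$. Hence, for every $j\in T$,

$$E\epsilon_Tx_j^2=-\eta\alpha\mu\,P(j\in A,\ T\cap B\ne\emptyset).$$

Choose nonadjacent $j\in T\cap V_i$ and $l\in T\cap V_{i'}$ with $i<i'$. For this $j$, the probability is at least $\rho/\binom k2\ge2\rho/k^2$. Q.E.D.

**Lemma C.3.** *Let $\eta=c_1k^{-4}$ with $c_1$ small enough. If $T$ is nonempty and not a transversal, then $\max_{j\in T}|E\epsilon_Tx_j^2|\ge ck^{-3/2}$.*

*Proof.* We first work under $Q=(1-\theta)P_0+\theta P_1$. Put

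$$m_i=|T\cap V_i|,\qquad h_i=\frac{m_i}{1-\theta+\theta m_i},\qquad h=\sum_ih_i,\qquad u=\frac{\alpha(1+\tau)}{1+\tau h/k}.$$

Let $\tilde\beta_j=u/(1-\theta+\theta m_i)$ for $j\in T\cap V_i$, let $\tilde\beta_j=0$ outside $T$, and put $\tilde\epsilon=y-\mathbf x^T\tilde\beta$. For $j\in T$, the second moments above give

$$E_Q\tilde\epsilon x_j=\alpha(1+\tau)(1-\alpha uh)-u=0.$$

So $\tilde\beta$ is the least squares coefficient on $T$ under $Q$. Moreover, $\|\tilde\beta\|_1=uh\le1/\alpha$.

Under $P_1$ we have $\tilde\epsilon=\sum_i(\alpha-uh_i)Z_i+\epsilon_1$ and $E_1Z_i^2Z_{i'}=\frac32I(i=i')$. Third moments vanish under $P_0$. Therefore

$$E_Q\tilde\epsilon x_j^2=\tfrac32\theta(\alpha-uh_i),\qquad j\in T\cap V_i.$$

Choose $i$ with the largest $m_i$, and hence the largest $h_i$. Then

$$uh_i=\frac{\alpha(1+\tau)}D,\qquad D=\frac1{h_i}+\frac\tau k\cdot\frac h{h_i}.$$

If $m_i\ge2$, then $1/h_i\le(1+\theta)/2\le5/8$ and $h/h_i\le k$. If $m_i=1$, then $h_i=1$ and $T$ misses a part, so $h\le k-1$. In both cases $D\le1+\tau-\min(3/8,\tau/k)$. Thus, for $j\in T\cap V_i$,

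$$|E_Q\tilde\epsilon x_j^2|\ge\frac{\theta\alpha\min(3/8,\tau/k)}{1+\tau}\ge c_3k^{-3/2},$$

where $c_3>0$ does not depend on $c_1$.

We now pass from $Q$ to $P^*$. By Minkowski's inequality, $E_2\tilde\epsilon^2\le C(1+\|\tilde\beta\|_1)^2\le Ck$. The residual $\epsilon_T$ is orthogonal to $\tilde\epsilon-\epsilon_T$ under $P^*$, and $E_Q\epsilon_T^2\ge E_Q\tilde\epsilon^2$. Hence

$$E(\tilde\epsilon-\epsilon_T)^2=E\tilde\epsilon^2-E\epsilon_T^2\le\eta E_2\tilde\epsilon^2\le C\eta k.$$

By the Cauchy–Schwarz inequality,

$$|E\epsilon_Tx_j^2|\ge(1-\eta)c_3k^{-3/2}-C\eta\sqrt k-C\sqrt{\eta k}.$$

With $\eta=c_1k^{-4}$ and $c_1\le\theta$ small enough, this is at least $c_3k^{-3/2}/2$. Q.E.D.

### C.2 Proof of Theorem 4.1

Under $P^*$ the true coefficient is $\beta_0=\alpha1_S$, and $E(\mathbf x^T\beta_0)^2=\tau$. By Lemmas C.2 and C.3, every nonempty $T\ne S$ satisfies

$$\max_{j\in T}|E\epsilon_Tx_j^2|\ge g:=c\rho k^{-7},$$

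where we may assume $g\le1$.

Let $\beta$ be supported in $T$, and put $z=\beta-\beta^T$ and $f=G_T(\beta)^{1/2}$. The moments with instruments $x_j$ give $\|\Sigma_{TT}z_T\|\le f$. By (C.2), $\|z\|\le2f$ and $E(\mathbf x^Tz)^2\le2f^2$. If $T=S$, this already gives $\|\beta-\beta_0\|\le2f$.

If $T\ne S$, the moments with instruments $x_j^2$ give

$$g\le f+\max_{j\in T}|E(\mathbf x^Tz)x_j^2|\le Cf.$$

Also $\|\beta^T\|^2\le2(1+\tau)$ by (C.2), and $\|\beta_0\|\le1$. Hence $\|\beta-\beta_0\|\le2f+C\le Cf/g$. This is Assumption 2.3 with $\delta=c\rho k^{-7}$.

By (C.1), $\Sigma=(\tau/k)\mathbf 1\mathbf 1^T+E\xi\xi^T$, where $E\xi\xi^T$ is block diagonal with unit diagonal and blocks of size $q$. Thus $\lambda_{\max}(\Sigma)\le(1+\tau)q$ and $\lambda_{\max}(\Sigma_{SS})=1+\tau$.

Finally, multiply $y$ by $\sigma$ and $\mathbf x$ by $\lambda=\sqrt{\kappa/(1-2\theta)}\in[\sqrt\kappa,\sqrt{2\kappa}]$. The smallest eigenvalue becomes at least $\kappa$, and the signal and noise variances become $v^2$ and $\sigma^2$. The nonzero coefficients become $\sigma\alpha/\lambda=b_\theta/\sqrt k$. The value of $\delta$ changes by a constant factor. Q.E.D.

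**Sampling.** Take $\theta$ and $c_1$ rational. If the cover can be drawn in time $\tilde O(p)$, then $n$ rounded observations from $P_H$ can be generated in time $\tilde O(np)$, up to total variation error $o(1)$.

Indeed, given the discrete choices, each coordinate is Gaussian with variance at least $c/k$. With $\ell=\lceil\log^2(np)\rceil$, it lies within $2^{-2\ell}$ of a rounding boundary with probability $O(2^{-\ell})$. Computing with $O(\ell)$ digits therefore reproduces the rounded sample except with probability $O(np2^{-\ell})$. Accordingly, we replace the success probability $2/3$ by $0.6$ in the reductions below.

## D Proofs for Section 5

Choose $\theta$ with $\Delta:=b_\theta-b'>0$. For the laws of Theorem 4.1, the event $\|\hat\beta-\beta_0\|\le b'$ implies

$$k^{-1/2}\sum_{j\in S}\hat\beta_j\ge\Delta,\qquad\|\hat\beta\|\le2b.\tag{D.1}$$

### D.1 Proof of Theorem 5.1

By Valiant and Vazirani (1986), $\mathrm{NP}\subseteq\mathrm{BPP}$ if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one. We construct such an algorithm from a $b'$-accurate estimator. Its last step is the counting argument used for membership comparable sets (Beigel, Kummer and Stephan (1995), Sivakumar (1999)).

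Put $\ell_0=16b^2/\Delta^2$. Fix $r\ge3$ with $q:=2^r\ge2\ell_0$, and set $\Lambda=2\kappa(1+\tau)q$. Consider a uniquely satisfiable formula with $m$ clauses and $N\ge r$ variables, each of which occurs in some clause. We may assume that $m$ is large.

**Step 1: the graph.** Fix a set $I$ of $r$ variables, and let $k=qm$. For each clause, choose $r$ variables that include those of the clause, and create a part consisting of their $q$ assignments. Create $k-m$ further parts, each consisting of the $q$ assignments to $I$.

Join two vertices in different parts if they agree on their common variables and neither falsifies the clause of its own part, if it has one. The $k$-cliques correspond bijectively to satisfying assignments, so there is exactly one.

To obtain a $q^{-2}$-cover, pick a uniform pair in $V_i\times V_{i'}$. Return its two singletons if it is nonadjacent, and empty sets otherwise. Since $p=qk$, Theorem 4.1 places $P_H$ in the class of Theorem 5.1 for large $m$.

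**Step 2: excluding one assignment to $I$.** For an assignment $a$ to $I$, let $S_a$ be the set of its $k-m$ copies in the further parts. Run the estimator on a sample from $P_H$ and put

$$t_a=k^{-1/2}\sum_{j\in S_a}\hat\beta_j.$$

Form the list $\{a:t_a\ge\Delta/2\}$, or the empty list if $\|\hat\beta\|>2b$. The sets $S_a$ are disjoint, so $\sum_at_a^2\le\|\hat\beta\|^2$. Hence the list has at most $\ell_0$ elements.

Let $a^*$ be the true assignment to $I$. Under (D.1),

$$t_{a^*}\ge\Delta-2b\sqrt{m/k}=\Delta-2b/\sqrt q\ge\Delta/2.$$

So the list contains $a^*$ with probability at least $0.6$.

Repeat this $O(r\log N)$ times independently. With probability at least $1-N^{-r}/3$, the assignment $a^*$ occurs in more than half of the lists. A least frequent assignment $a_I$ occurs in at most a fraction $\ell_0/q\le1/2$ of them, and therefore differs from $a^*$.

**Step 3: enumeration.** Do this for every $r$-set $I$. With probability at least $2/3$, the satisfying assignment avoids every pattern $a_I$.

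Let $\mathcal F_t$ be the set of assignments to the first $t$ variables that avoid $a_I$ for every $r$-set $I$ among those variables. The family $\mathcal F_t$ shatters no set of size $r$, so the lemma of Sauer (1972) gives $|\mathcal F_t|\le\sum_{i<r}\binom ti$. We obtain $\mathcal F_{t+1}$ by testing the two extensions of each member of $\mathcal F_t$. Thus $\mathcal F_N$ is computed in polynomial time. It contains the satisfying assignment, which we find by inspection. Q.E.D.

### D.2 A reduction for fixed $k$

We use two simple facts about covers.

**(F1)** Suppose that vertices of two parts carry labels, and are adjacent exactly when their labels agree. Draw a uniformly random set of labels. Let $A$ consist of the vertices of the first part with labels in the set, and $B$ of the vertices of the second part with labels outside it. This is a $1/4$-cover for these two parts.

**(F2)** Deleting all edges at a set $D$ of vertices turns a $\rho$-cover into a $\rho/3$-cover. With probability $1/3$ each, use the old cover, the pair $(D\cap V_i,V_{i'})$, or the pair $(V_i,D\cap V_{i'})$.

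**Lemma D.1.** *Fix $k\ge2$, $b'<b$ and $d<b/\sqrt k$. There is $c_*>0$ with the following property. Let $H$ be a $k$-partite graph with parts of size $q$ and $p=kq$ large. Suppose that adjacency can be tested in time $\tilde O(1)$ and a $\rho$-cover can be drawn in time $\tilde O(p)$. If an estimator with running time $t$ has error at most $b'$ with probability at least $2/3$ throughout $\mathcal P(p,d,c_*\rho)$, then one can decide with bounded error, in time $\tilde O(t)$, whether $H$ has a $k$-clique.*

*Proof.* Choose $\theta$ with $b_\theta>\max(b',d\sqrt k)$, and put $c_*=c_2k^{-7}/12$. We describe a trial that finds a clique with probability $(\log p)^{-O(1)}$ if one exists. Its output can be checked, so repetition proves the lemma.

*Isolation.* This step adapts the idea of Valiant and Vazirani (1986). For each $i$, choose $r_i$ uniformly from $\{1,\dots,\lceil\log_2q\rceil+1\}$. Declare each vertex of $V_i$ live independently with probability $2^{-r_i}$, and dead otherwise.

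Let $C_i$ be the set of vertices of $V_i$ that lie in a $k$-clique whose vertices in $V_1,\dots,V_{i-1}$ are live. If $C_i\neq\emptyset$, one value of $r_i$ satisfies $2|C_i|\le2^{r_i}<4|C_i|$. For that value, exactly one vertex of $C_i$ is live with probability

$$|C_i|2^{-r_i}(1-2^{-r_i})^{|C_i|-1}\ge1/8.$$

By successive conditioning, with probability at least $(8\log_2q+16)^{-k}$ this happens for every $i$. There is then exactly one live $k$-clique $S^*$.

*Recovery.* We find the vertices of $S^*$ one at a time. Let $J$ index the parts not yet solved. We maintain the invariant that these parts contain exactly one live $|J|$-clique, namely the restriction of $S^*$.

Fix $i_0\in J$. Form a $k$-partite graph $H'$ from the parts in $J$, with their edges in $H$, and $k-|J|$ copies of $V_{i_0}$. Join each copy of a vertex to its original, to no other vertex of $V_{i_0}$, and to all vertices of all the remaining parts. Then delete all edges at dead vertices of the parts in $J$.

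The graph $H'$ has exactly one $k$-clique. Each of its vertices is a vertex of $S^*$ in an unsolved part, or a copy of one. By (F1) and (F2), $H'$ has a $\rho/12$-cover; completely joined parts use empty sets. Hence $P_{H'}\in\mathcal P(p,d,c_*\rho)$ by Theorem 4.1.

Run the estimator on a sample from $P_{H'}$. Under (D.1), some clique vertex has $\hat\beta_j\ge\Delta/\sqrt k$, and at most $\ell_1=\lceil4kb^2/\Delta^2\rceil$ coordinates are that large. Pick uniformly one of the $\ell_1$ largest coordinates. With probability at least $0.6/\ell_1$, it identifies a new vertex of $S^*$.

Record that vertex, remove its part from $J$, and declare its non-neighbors in the remaining parts dead. The invariant is preserved, since any live clique on the remaining parts extends by the recorded vertex.

All $k$ rounds succeed with probability at least $(0.6/\ell_1)^k$, a constant. Each round costs $\tilde O(t)$, because $t\ge np$. Q.E.D.

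### D.3 Proof of Theorem 5.2

(i) Let $\Gamma$ be a graph on $\{1,\dots,N\}$ and put $k=\binom m2$. We use the standard representation of a clique by its edges (see Fellows et al. (2009)).

For each pair of positions $1\le i<i'\le m$, create a part consisting of all $N^2$ assignments of vertices of $\Gamma$ to these two positions. Join two assignments in different parts if both are edges of $\Gamma$ and they agree on their common position, if there is one. The resulting graph has a $k$-clique exactly when $\Gamma$ has an $m$-clique. By (F1) and (F2), it has a $1/12$-cover.

Apply Lemma D.1 with $p=kN^2$ and $\delta=c_*/12$. It decides the $m$-clique problem in time $\tilde O(N^{2a})$. Since reading the data forces $a\ge1$, we obtain $\omega_m\le2a$.

(ii) For each $m$, take $d$ and $\delta$ from (i). For large $p$ we have $\mathcal P(p,d,\delta)\subseteq\mathcal P(p,d_p,\delta_p)$. A $b'$-accurate estimator with time $O(p^a)$ would therefore give $\omega_m\le2a$ for every $m$. Q.E.D.

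## E Proofs for Section 6

### E.1 Proof of Theorem 6.1

Constants may now depend on $d$. We work on the event of Lemma A.1.

**Screening.** Choose $\zeta_0\in(0,1)$ with $(b+\zeta_0)^2<(k+1)(1-\zeta_0)^2d^2$. For large $C_d$, Theorem 3.1 gives $\|\hat\beta^L-\beta_0\|\le b+\zeta_0$. Let

$$\mathcal L=\{j:|\hat\beta^L_j|\ge\zeta_0d\}.$$

Then $|\mathcal L|\le R/(\zeta_0d)=O(1)$. Each $j\in S\setminus\mathcal L$ contributes at least $(1-\zeta_0)^2d^2$ to the squared error. Hence $|S\setminus\mathcal L|\le k$.

**Rounding.** Truncate the moment estimates to a fixed interval that contains all the true moments, and round them to a grid of mesh $c_0\delta d^3/2$. For large $C_d$, the resulting arrays $\bar\Sigma,\bar M$ satisfy the hypothesis of Lemma A.2.

For distinct indices $j_1,\dots,j_m$ with $1\le m\le\bar s$, and $j_0=0$, call the array

$$\big(\bar\Sigma_{j_ij_{i'}},\bar M_{j_ij_{i'}}\big)_{1\le i\le m,\ 0\le i'\le m}$$

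their *pattern*. There are at most $(C/\delta)^{O(1)}$ possible patterns. The pattern determines whether $\{j_1,\dots,j_m\}$ is acceptable, through a least squares problem of bounded dimension.

**Search.** Enumerate all acceptable patterns, all $r\le\min(k,m)$, and all distinct $j_{r+1},\dots,j_m\in\mathcal L$ that are consistent with the pattern. For each choice, form an $r$-partite graph as follows.

- Part $i$ contains each remaining index $j$ whose entries with $0$, with itself and with $j_{r+1},\dots,j_m$ are those that the pattern prescribes for position $i$.
- Two distinct indices in parts $i$ and $i'$ are adjacent if their mutual entries are those prescribed for positions $i$ and $i'$.

The $r$-cliques are exactly the completions to a tuple with the given pattern. Since $S$ is acceptable and $|S\setminus\mathcal L|\le k$, at least one choice has a completion. Any completion is acceptable, and so yields $S$ by Lemma A.2. Return OLS on this set.

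**Running time.** A clique can be found with $O(\log p)$ detection calls by halving the parts. Repetition makes the total probability of a wrong call at most $1/n$. For $k\ge2$, all moment estimates are computed in time $\tilde O(np^2)$, and each search costs $\tilde O(p^{\omega_k+\zeta/2})$. For $k\le1$, only $O(p)$ entries are needed and each search is a scan. The Lasso costs $\tilde O(n^2p)$. Since $1/\delta\le n$, the total time is $n^{O(1)}p^{\omega_k+\zeta}$. Q.E.D.

### E.2 Proof of Theorem 6.2

Theorem 6.1 with $n$ of order $\delta^{-2}\log(2p/\delta)$ gives $a_{\rm sel}(d)\le\omega_k$.

Given a selector, a majority vote over a constant number of runs recovers $S$ with probability at least $0.9$. Since $|S|\le\bar s$ is bounded, OLS on $S$ with a sufficiently large constant number of fresh observations has error at most $b'$ with probability at least $0.9$. Hence $a_{b'}(d)\le a_{\rm sel}(d)$.

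For the lower bound, suppose that an estimator attains error $b'$ in time $O(\delta^{-M}p^a)$, with $M\ge0$. Fix $m\ge2$, and let $\Gamma$ be a graph on $\{1,\dots,N\}$. Let $H$ have $k$ parts, each consisting of all $N^m$ ordered $m$-tuples of vertices. Join two tuples in different parts if their $2m$ entries are pairwise adjacent in $\Gamma$. Then $H$ has a $k$-clique exactly when $\Gamma$ has a $km$-clique.

To cover $H$, choose a uniform ordered pair $(u,u')$ of vertices of $\Gamma$. If they are equal or nonadjacent, let $A$ be the tuples containing $u$ and $B$ the tuples containing $u'$. Otherwise return empty sets. This covers every nonadjacency caused by one entry from each tuple with probability at least $N^{-2}$. Tuples that are not themselves cliques are handled by (F2). We obtain a $\rho$-cover with $\rho=1/(3N^2)$.

Since $d<b/\sqrt k$, Lemma D.1 applies with $p=kN^m$ and $\delta=c_*\rho$. It decides the $km$-clique problem in time $\tilde O(N^{2M+ma})$. By (2.1),

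$$\gamma km\le\omega_{km}\le2M+ma.$$

Letting $m\to\infty$ gives $a\ge\gamma k$.

Both $a_{b'}(d)$ and $a_{\rm sel}(d)$ are nonincreasing in $d$, which handles the values of $d$ for which $b^2/d^2$ is an integer. The limits now follow from (2.1). Q.E.D.
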